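\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\SYM}{\mathcal{S}}
\newcommand{\LEB}{\mathcal{L}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\MU}{\mathbf{M}}
\newcommand{\NU}{\mathbf{N}}
\newcommand{\ETA}{\mathbf{H}}
\newcommand{\BF}{\boldsymbol{f}}
\newcommand{\BG}{\boldsymbol{g}}
\newcommand{\ID}{\mathrm{id}}
\newcommand{\RHO}{\varrho}
\newcommand{\EPS}{\varepsilon}
\newcommand{\GS}{\geqslant}
\newcommand{\LS}{\leqslant}
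\DeclareMathOperator{\COF}{cof}
\DeclareMathOperator{\TR}{tr}
\DeclareMathOperator{\DIV}{div}
\DeclareMathOperator{\SPT}{spt}

\numberwithin{equation}{section}

\title[Structure of the Polar Cone]
  {The Structure of the Polar Cone of the Monotone Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
By a theorem of Cavalletti and Westdickenberg, every load in the polar cone of
the monotone maps is the divergence of a positive semidefinite stress measure.
We prove that in the plane there is a canonical choice of stress. It has rank one
and is a superposition of noncrossing cables whose curvature is bounded, as a
measure, by $c$ times the load, for any $c>\sqrt2$. This threshold is sharp. In
all dimensions and for every reference measure, we identify the polar cone with
the set of drifts of reversible Markov semigroups. We also show that a H\"older
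continuous load can force the stress to have a singular part.
\end{abstract}

\maketitle \tableofcontents


\section{Introduction}

In one space dimension, the sticky particle solutions of the pressureless Euler
equations can be obtained by projecting the free motion of the gas onto the cone
of monotone maps. Natile and Savar\'e \cite{NS}, who developed this point of view,
showed that the residual of the projection is the derivative of a nonnegative
function. Minimization over monotone maps is also the basis of a time
discretization of the compressible Euler equations in several dimensions; see
\cite{CSW}. There the residual enters the momentum equation as a force, and one
would like to know which forces can occur.

Let $\RHO$ be a Borel probability measure on $\R^d$ with finite second moments. We
write $\K_\RHO$ for the cone of those $\BF\in\LL^2(\R^d,\RHO)$ for which
$(y_1-y_2)\cdot(x_1-x_2)\GS0$ whenever $(x_1,y_1)$ and $(x_2,y_2)$ lie in the
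support of $(\ID,\BF)\#\RHO$. Its polar cone is
$$
  \K_\RHO^\perp:=\Big\{\BG\in\LL^2(\R^d,\RHO)\colon
    \int\BG\cdot\BF\,d\RHO\LS0\quad\text{for all $\BF\in\K_\RHO$}\Big\}.
$$
Cavalletti and Westdickenberg \cite{CW} proved that for $\BG\in\K_\RHO^\perp$ the
\emph{load} $\F=\BG\RHO$ is the divergence of a \emph{stress}, that is, of a finite
measure with values in the symmetric positive semidefinite matrices. Ciosmak
\cite{Ci} gave a second proof, through optimal transport of vector measures, and
treated other cones as well. Both proofs rest on the Hahn--Banach theorem and give
no information on the geometry of the stress.

More is known if the load consists of finitely many point forces. Bouchitt\'e,
Mattei, Milton, and Seppecher \cite{BMMS} showed that the stress can then be built
from straight bars between the loaded points. In the plane they used Airy
functions to reduce the number of loops in such a web; see also \cite{Mi}. For
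general loads straight bars are not enough. Superpositions of curves were proposed
in \cite{BGS} for Michell's problem, and were constructed for particular masonry
panels in \cite{LSZ}. The model for such representations is Smirnov's
decomposition of vector fields \cite{Sm}, in which the endpoints of the curves are
controlled by the divergence. For stresses there is an additional difficulty: a
curve under tension exerts a force wherever it bends, and the forces of different
curves may cancel.

Our main result, Theorem~\ref{T:CABLE}, overcomes this difficulty in the plane, for
every load in the polar cone. We single out one stress and decompose it into
noncrossing curves under constant tension. On every Borel set, the amount by which
these curves bend or end is at most $c$ times the load on that set. Any $c>\sqrt2$
is admissible, and no $c<\sqrt2$ is. Two further results hold in higher dimensions
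as well. Theorem~\ref{T:POLAR} turns the necessary condition of \cite{CW} into a
characterization of $\K_\RHO^\perp$ for arbitrary $\RHO$, and extends the theorem of
\cite{BMMS} on straight bars to general loads. Theorem~\ref{T:SING} shows that the
stress cannot be taken to be a function, even if the load is H\"older continuous.
This answers a question in \cite[Section~1.7]{Ci} in the negative.

The proof of Theorem~\ref{T:CABLE} borrows an idea from discrete geometry, where
monotone velocity fields on finite sets are called expansive motions. Their link
with pointed plane graphs is studied in \cite{RSS}, and the fact that maximal
locally convex liftings produce such graphs goes back to \cite{AAKB}. Our
Lemma~\ref{L:POINTED} is a variant of this fact. We deduce from pointedness a
curvature estimate that does not depend on the number of vertices, and that
therefore survives the passage to general measures. Airy functions of compactly
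supported stress measures appear in \cite{Pa}. For Theorem~\ref{T:POLAR} we combine
Mosco's relaxation of Markovian forms \cite{Mo} with the testing of monotone maps
against symmetric couplings, as in \cite{GM}.


\section{The Main Results}

Matrices are paired by $\langle A,B\rangle:=\TR(AB^{\mathrm T})$. The symbols
$\SYM^d$ and $\SYM^d_+$ stand for the symmetric and the symmetric positive
semidefinite $(d\times d)$-matrices, and $\M(\R^d;E)$ for the finite Borel measures
with values in $E$. \emph{Narrow} convergence is convergence against bounded
continuous functions. For a vector-valued distribution $\F$ we set
$$
  \Sigma(\F):=\{\MU\in\M(\R^d;\SYM^d_+)\colon\DIV\MU=\F\}.
$$
In this notation, Theorem~2.1 of \cite{CW} reads as follows. \emph{Let
$\F\in\M(\R^d;\R^d)$ have finite first moment, let $\ETA\in\M(\R^d;\SYM^d_+)$, and
suppose that
\begin{equation}\label{E:CW}
  G(u):=-\int u\cdot d\F-\int\langle Du,d\ETA\rangle\GS0
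\end{equation}
for all monotone $u\in\CC^1(\R^d;\R^d)$ whose derivative has a limit at infinity.
Then there is $\MU\in\Sigma(\F-\DIV\ETA)$ with $\TR\MU(\R^d)\LS G(\ID)$.}

A \emph{cable} is a Lipschitz curve $\gamma\colon[0,1]\to\R^d$ with constant speed
$\ell(\gamma)>0$ whose unit tangent $\tau_\gamma$, extended by zero to all of $\R$,
has bounded variation. Its stress and its \emph{curvature measure} are
$$
  \MU_\gamma:=\gamma\#\big(\ell(\gamma)\,\tau_\gamma\otimes\tau_\gamma\,ds\big),
  \qquad
  \kappa_\gamma:=\gamma\#|D\tau_\gamma|.
$$
Each endpoint contributes a unit mass to $\kappa_\gamma$, and each corner
contributes the length of the jump of $\tau_\gamma$. An integration by parts gives
\begin{equation}\label{E:DIVCABLE}
  \DIV\MU_\gamma=\gamma\#D\tau_\gamma,
  \qquad\text{hence}\qquad |\DIV\MU_\gamma|\LS\kappa_\gamma.
\end{equation}
A straight cable is called a \emph{bar}, and its stress is written $\MU_{[x,y]}$.
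Curves are compared in the uniform distance. A set of planar cables is
\emph{noncrossing} if any finitely many distinct members can be approximated
arbitrarily well by injective continuous curves with pairwise disjoint images.

A \emph{reversible Markov semigroup} on $\LL^2(\R^d,\RHO)$ is a strongly continuous
semigroup $(\mathsf P_t)$ of self-adjoint, positivity preserving contractions with
$\mathsf P_t1=1$. It acts on vector fields componentwise.

\begin{theorem}[Polar Cone]\label{T:POLAR}
Let $\RHO$ be a Borel probability measure on $\R^d$ with finite second moments and
support $S$. For $\BG\in\LL^2(\R^d,\RHO)$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\BG\in\K_\RHO^\perp$.
\item[(ii)] $\Sigma(\BG\RHO)\neq\emptyset$.
\item[(iii)] There is a reversible Markov semigroup with
$(\mathsf P_t\ID-\ID)/t\to\BG$ in $\LL^2(\R^d,\RHO)$ as $t\to0$.
\item[(iv)] $\Sigma(\BG\RHO)$ contains a stress
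$\MU_0+\int\MU_{[x,y]}\,J(dx,dy)$, where $\MU_0\in\M(\R^d;\SYM^d_+)$ is
concentrated on $S$ and $J$ is a positive measure on the pairs of distinct points
of $S$.
\end{enumerate}
\end{theorem}

The implication from (i) to (ii) is the result of \cite{CW}. Its converse needs an
argument because $\RHO$ may charge the set where a monotone map is discontinuous.
Any load $\F\neq0$ with finite first moment has the form $\BG\RHO$, with $\RHO$
proportional to $|\F|/(1+|x|)$. Thus (iv) applies with $S=\SPT\F$. If this set is
finite, then $\MU_0=0$, since $\DIV\MU_0$ is a measure, and we recover the web of
\cite[Theorem~1.1]{BMMS}.

In the plane, two stresses with the same divergence differ by
$\MU'-\MU=\COF D^2\phi$ for a unique continuous function $\phi$ vanishing at
infinity; see Lemma~\ref{L:AIRY}. We write $\MU\preceq\MU'$ if the divergences
agree and $\phi\GS0$. This is a partial order.

\begin{theorem}[Cable Decomposition]\label{T:CABLE}
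Let $\F\in\M(\R^2;\R^2)$ with $\Sigma(\F)\neq\emptyset$. Then $\Sigma(\F)$ has a
greatest element $\MU_*$, which has the following properties.
\begin{enumerate}
\item[(a)] For every $c>\sqrt2$ there is a finite positive Borel measure $\pi$,
concentrated on a noncrossing set of cables, such that
\begin{equation}\label{E:MAIN}
  \MU_*=\int\MU_\gamma\,\pi(d\gamma)
  \qquad\text{and}\qquad
  \int\kappa_\gamma\,\pi(d\gamma)\LS c\,|\F|
\end{equation}
as measures on $\R^2$.
\item[(b)] The density of $\MU_*$ with respect to $\TR\MU_*$ has rank one almost
everywhere.
\end{enumerate}
For every $c<\sqrt2$ there is a load $\F$ with $\Sigma(\F)\neq\emptyset$ such that
no element of $\Sigma(\F)$ has a representation \eqref{E:MAIN}, even if crossings
are allowed.
\end{theorem}

For $d=2$ and $\ETA=0$ the theorem applies under assumption \eqref{E:CW}, and hence
to every element of every cone $\K_\RHO^\perp$. For general $\ETA$ it applies to the
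load $\F-\DIV\ETA$ as soon as this is a finite measure. By \eqref{E:DIVCABLE}, that
condition is necessary for any decomposition with integrable curvature. We do not
decide the borderline case $c=\sqrt2$. Remarks~\ref{R:CORNERS} and~\ref{R:PLANE} show
that corners must be allowed, and that (b) has no analogue for $d\GS3$.

\begin{theorem}[Singular Stress]\label{T:SING}
For every $d\GS2$ there is a compactly supported $\BG\colon\R^d\to\R^d$, H\"older
continuous with every exponent less than one, such that $\Sigma(\BG\LEB^d)$ has
exactly one element $\MU$, and $\MU$ is not absolutely continuous with respect to
the Lebesgue measure $\LEB^d$.
\end{theorem}

By Theorem~\ref{T:POLAR}, this field lies in $\K_\RHO^\perp$ when $\RHO$ is the uniform
distribution on a large ball. The transport problem of \cite{Ci} consists in
minimizing the total trace norm among all matrix-valued measures with a given
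divergence. The question raised there is whether absolutely continuous data have
an absolutely continuous transport density, as they do in the scalar case. For the
divergence $\BG\LEB^d$, all competitors have the same total trace, by
Lemma~\ref{L:TEST}. The trace norm of a matrix is at least its trace, with equality
exactly on $\SYM^d_+$. Hence $\MU$ is the only minimizer, the identity is an optimal
potential, and the transport density is $\MU$ itself. We do not know whether such
an example exists with Lipschitz $\BG$.


\subsection{Test Functions}

Fix $\chi\in\D(\R^d)$ with $0\LS\chi\LS1$ and $\chi=1$ on the unit ball, and let
$\chi_R(x):=\chi(x/R)$. The following fact is also contained in
\cite[Lemma~3.2]{Ci}.

\begin{lemma}\label{L:TEST}
Suppose that the divergence $\F$ of $\sigma\in\M(\R^d;\R^{d\times d})$ is a finite
measure with finite first moment. Then $\int\langle Du,d\sigma\rangle=-\int u\cdot
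d\F$ for every $u\in\CC^1(\R^d;\R^d)$ with bounded derivative.
\end{lemma}

\begin{proof}
The identity holds for $\chi_Ru$, by mollification. The term
$u\otimes\nabla\chi_R$ is bounded uniformly in $R\GS1$ and vanishes for $|x|<R$. We
let $R\to\infty$ and use dominated convergence.
\end{proof}

Taking $\sigma=\MU+\ETA$ and $u=\ID$, we see that the trace bound of \cite{CW} is
always an equality. Now let $\vartheta$ be smooth and nondecreasing, with
$\vartheta=0$ on $[0,1]$ and $\vartheta=1$ on $[2,\infty)$, and put
\begin{equation}\label{E:UR}
  u_R(x):=\vartheta(|x|/R)\,x.
\end{equation}
Then $Du_R$ takes values in $\SYM^d_+$ and is bounded independently of $R$. It
vanishes for $|x|\LS R$ and is the identity for $|x|\GS2R$. If two stresses $\MU$
and $\MU'$ have the same divergence, we can test their difference with $\ID$ and
$u_R$ to obtain
\begin{equation}\label{E:TAIL}
  \TR\MU'(\R^d)=\TR\MU(\R^d),
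  \qquad
  \TR\MU'(\{|x|\GS2R\})\LS C\TR\MU(\{|x|\GS R\}).
\end{equation}
In particular, $\Sigma(\F)$ is narrowly compact. If one of its elements has compact
support, then all of them do.


\subsection{Proof of Theorem~\ref{T:POLAR}}

The theorem of \cite{CW} shows that (i) implies (ii), and (iv) trivially implies
(ii).
\medskip

{\bf Step~1.} We prove that (ii) implies (iii). Let $\MU\in\Sigma(\BG\RHO)$. For
scalar functions $v\in\CC^1(\R^d)$ with bounded gradient, put
$\E_0(v):=\int\langle\nabla v\otimes\nabla v,d\MU\rangle$. For
$w\in\LL^2(\R^d,\RHO)$ define
$$
  \E(w):=\inf\Big\{\liminf_{n\to\infty}\E_0(v_n)\colon
    v_n\to w\text{ in }\LL^2(\R^d,\RHO)\Big\}.
$$
This functional is lower semicontinuous, $2$-homogeneous, and finite on a dense
set. It inherits from $\E_0$ the inequality
$\E(w+w')+\E(w-w')\LS2\E(w)+2\E(w')$, and applying this to the pair $w\pm w'$ gives
equality. Hence $\E$ is a densely defined closed quadratic form, with $\E(1)=0$.

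The chain rule gives $\E(\theta\circ w)\LS\E(w)$ for $\theta\in\CC^1(\R)$ with
$|\theta'|\LS1$. By lower semicontinuity, the same holds for all $1$-Lipschitz
$\theta$. Thus $\E$ is a Dirichlet form. By the Beurling--Deny criterion, its
semigroup $(\mathsf P_t)$ is positivity preserving; see \cite[Theorem~1.4.1]{FOT}.
Since $\E(1)=0$, we have $\mathsf P_t1=1$.

Lemma~\ref{L:TEST} with $u=ve_i$ shows that for all $s\in\R$
$$
  \E_0(v+sx_i)=\E_0(v)-2s\int vg_i\,d\RHO+s^2\MU_{ii}(\R^d).
$$
The middle term is continuous on $\LL^2(\R^d,\RHO)$, so the same identity holds
with $\E$ in place of $\E_0$. The associated bilinear form therefore satisfies
$\E(w,x_i)=-\int wg_i\,d\RHO$ for all $w$ in its domain. This says that $x_i$ belongs
to the domain of the generator and is mapped to $g_i$, which is (iii).
\medskip

{\bf Step~2.} Assume (iii). The Markov operator $\mathsf P_t$ is represented by a
symmetric probability measure $\eta_t$ on $S\times S$ with both marginals equal to
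$\RHO$, in the sense that $\int v\,\mathsf P_tw\,d\RHO=\int v(x)w(y)\,d\eta_t$. For
every $\BF\in\LL^2(\R^d,\RHO)$ we get
\begin{equation}\label{E:SYMM}
  \frac1{2t}\int\big(\BF(y)-\BF(x)\big)\cdot(y-x)\,d\eta_t
  =\int\BF\cdot\frac{\ID-\mathsf P_t\ID}{t}\,d\RHO
  \longrightarrow-\int\BF\cdot\BG\,d\RHO.
\end{equation}
For $\RHO$-a.e.\ $x$, the point $(x,\BF(x))$ lies in the support of
$(\ID,\BF)\#\RHO$. If $\BF\in\K_\RHO$, the first integrand is therefore nonnegative
$\eta_t$-a.e. This proves (i).
\medskip

{\bf Step~3.} We deduce (iv) from (iii). Since
$\mathsf P_t\ID-\ID=\int_0^t\mathsf P_s\BG\,ds$, the left-hand side of
\eqref{E:SYMM} is at most $\|\BF\|\|\BG\|$, with norms in $\LL^2(\R^d,\RHO)$. Let
$\lambda_t$ be the image of $|y-x|^2\eta_t/(2t)$ under the map
$(x,y)\mapsto(x,y,v)$, where $v=(y-x)/|y-x|$. The choice $\BF=\ID$ bounds the mass
of $\lambda_t$.

If $\max(|x|,|y|)\GS6R$, then at least half of the segment $[x,y]$ lies outside the
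ball of radius $2R$, so that $(u_R(y)-u_R(x))\cdot(y-x)\GS|y-x|^2/2$. The set of
such pairs thus has $\lambda_t$-measure at most $2\|u_R\|\|\BG\|$, which tends to
zero as $R\to\infty$. Along some sequence $t\to0$, the measures $\lambda_t$
consequently converge narrowly to a measure $\lambda$. It is concentrated on the
closed set where $x,y\in S$, $|v|=1$, and $y-x=|y-x|v$. For $u\in\D(\R^d;\R^d)$,
formula \eqref{E:SYMM} gives
$$
  -\int u\cdot\BG\,d\RHO
  =\int\!\!\int_0^1\big\langle Du(x+s(y-x)),v\otimes v\big\rangle\,ds\,d\lambda.
$$
The part of $\lambda$ on $\{x=y\}$ defines $\MU_0$. The remaining part, divided by
$|y-x|$, defines $J$. \qed


\subsection{Airy Functions}

We now work in the plane. Recall that $\COF$ is linear on $\SYM^2$, preserves
$\SYM^2_+$ and the trace, and that $\DIV\COF D^2\phi=0$ for every distribution
$\phi$.

\begin{lemma}\label{L:AIRY}
Let $\sigma\in\M(\R^2;\SYM^2)$ with $\DIV\sigma=0$. There is exactly one
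$\phi\in\CC_0(\R^2)$ with $\COF D^2\phi=\sigma$, called the Airy function of
$\sigma$. It is given by
\begin{equation}\label{E:AIRY}
  \phi(x)=-\sigma_{12}\big((-\infty,x_1)\times(-\infty,x_2)\big).
\end{equation}
For $\zeta\in\LL^1(\R^2)$, the integral $\int\zeta\phi\,dx$ is a narrowly continuous
function of $\sigma$.
\end{lemma}

\begin{proof}
Uniqueness holds because an affine function in $\CC_0(\R^2)$ is zero. Define $\phi$
by \eqref{E:AIRY}, so that $\partial_1\partial_2\phi=-\sigma_{12}$. Given
$\zeta\in\D(\R^2)$, let $Z(x):=\int_{x_1}^\infty\zeta(s,x_2)\,ds$. Fubini's theorem
and Lemma~\ref{L:TEST} with $u=Ze_1$ yield
$$
  \int\phi\,\partial_2^2\zeta\,dx=\int\partial_2Z\,d\sigma_{12}
  =-\int\partial_1Z\,d\sigma_{11}=\int\zeta\,d\sigma_{11}.
$$
Thus $\partial_2^2\phi=\sigma_{11}$, and in the same way
$\partial_1^2\phi=\sigma_{22}$.

Testing with $\EPS\arctan((x_1-a)/\EPS)\zeta(x)e_2$ and letting $\EPS\to0$, we find
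that $|\sigma_{12}|$ does not charge the line $\{x_1=a\}$. The same is true of
horizontal lines, so $\phi$ is continuous. Testing with fields $k(x_1)e_2$ and
$k(x_2)e_1$ shows that both marginals of $\sigma_{12}$ vanish. Hence
$|\phi(x)|=|\sigma_{12}(Q)|$ for each of the four quadrants $Q$ with corner $x$.
One of them lies outside the open disc of radius $|x|$, and so
$\phi\in\CC_0(\R^2)$. Finally, by Fubini's theorem, $\int\zeta\phi\,dx$ is the
integral against $\sigma_{12}$ of a bounded continuous function that depends only
on $\zeta$.
\end{proof}

\begin{proposition}\label{P:GREATEST}
If $\Sigma(\F)$ is nonempty, then it has a greatest element.
\end{proposition}

\begin{proof}
Fix $\MU_0\in\Sigma(\F)$. By compactness, we can choose $\MU_*\in\Sigma(\F)$ such
that the integral of the Airy function of $\MU_*-\MU_0$ against $e^{-|x|^2}$ is
maximal. Let $\MU\in\Sigma(\F)$, and let $\phi$ be the Airy function of
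$\MU-\MU_*$. We claim that
$$
  \MU':=\MU_*+\COF D^2\phi^+\in\Sigma(\F),
  \qquad\text{where $\phi^+:=\max(\phi,0)$.}
$$
Maximality then forces $\phi^+=0$, which means that $\MU\preceq\MU_*$.

Let a superscript $\EPS$ denote mollification. If $\theta$ is smooth and convex
with $0\LS\theta'\LS1$, then
$$
  \MU_*^\EPS+\COF D^2\big(\theta(\phi^\EPS)\big)
  =(1-\theta')\MU_*^\EPS+\theta'\MU^\EPS
    +\theta''\COF(\nabla\phi^\EPS\otimes\nabla\phi^\EPS)
$$
is positive semidefinite. We let $\EPS\to0$ and let $\theta(s)\to s^+$ uniformly. It
follows that $\MU'$ is a positive semidefinite distribution, hence a Radon measure,
and its divergence is $\F$. It is finite because
$\int\chi_R\,d\TR\MU'=\int\chi_R\,d\TR\MU_*+\int\phi^+\Delta\chi_R\,dx$, and
$\int|\Delta\chi_R|\,dx$ does not depend on $R$.
\end{proof}

If $\F$ has compact support, then $\MU_*$ is the unique maximizer of
$\int|x|^2\,d\TR\MU$ in $\Sigma(\F)$. Indeed, testing with $u_R$ shows that all
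stresses, and hence all Airy functions, have compact support, and
$\int|x|^2\Delta\phi=4\int\phi$.


\subsection{Pointed Trusses}

A \emph{truss} is a finite sum $\sum_bt_b\MU_b$, where the $b$ are bars and the
\emph{tensions} $t_b$ are positive. We call it \emph{pointed} if distinct bars meet
only in common endpoints, and if the bars issuing from any endpoint $z$ lie in a
closed half-plane with $z$ on its boundary.

\begin{lemma}\label{L:APPROX}
Let $\F\in\M(\R^2;\R^2)$ and $\MU\in\Sigma(\F)$. There are trusses $\MU_n$ such that
$\MU_n\to\MU$ and $|\DIV\MU_n|\to|\F|$ narrowly.
\end{lemma}

\begin{proof}
Total variation is lower semicontinuous on open sets. It is therefore enough to
achieve $\MU_n\to\MU$ and $\limsup|\DIV\MU_n|(\R^2)\LS|\F|(\R^2)$. Narrow convergence
of stresses is metrizable, so we may approximate in several stages.

Since $\DIV(\chi_R\MU)=\chi_R\F+\MU\nabla\chi_R$, we may assume that $\MU$ has compact
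support. After mollification we may assume that it has a smooth density $A$. Let
$\chi_R=1$ on the support of $A$. We may replace $A$ by
$A+\EPS\chi_R\boldsymbol1=\chi_R(A+\EPS\boldsymbol1)$.

The matrices $v\otimes v$ with $v\in\Z^2$ generate a dense convex subcone of
$\SYM^2_+$. The compact set of values of $A+\EPS\boldsymbol1$ therefore lies in the
interior of the cone generated by finitely many $v_k\otimes v_k$, with
$v_k\in\Z^2\setminus\{0\}$. Near any interior point, the coefficients can be chosen
as positive affine functions of the matrix. Using a partition of unity, we are
reduced to the case
$$
  A=\sum_km_k\,v_k\otimes v_k
  \qquad\text{with $0\LS m_k\in\D(\R^2)$.}
$$
As $h\to0$, the trusses $\sum_k\sum_{x\in h\Z^2}h|v_k|m_k(x)\MU_{[x,x+hv_k]}$
converge narrowly to $A\LEB^2$. Their divergence is
$$
  \sum_{x\in h\Z^2}\sum_kh\big(m_k(x)-m_k(x-hv_k)\big)v_k\,\delta_x
  =\sum_{x\in h\Z^2}h^2\big(\DIV A(x)+O(h)\big)\,\delta_x,
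$$
where only points in a fixed bounded set contribute. Its total variation tends to
$\int|\DIV A|\,dx$.
\end{proof}

\begin{lemma}\label{L:POINTED}
For every truss $\MU$ there is a pointed truss $\hat\MU$ with $\MU\preceq\hat\MU$.
\end{lemma}

\begin{proof}
Let $V$ be the set of endpoints of the bars of $\MU$. Let $\mathcal B$ be the set of
segments with endpoints in $V$ that contain no further point of $V$. Two distinct
members of $\mathcal B$ can meet only in a common endpoint or in a transversal
crossing. The set of nonnegative vectors $(t_b)_{b\in\mathcal B}$ with
$\MU\preceq\hat\MU:=\sum_bt_b\MU_b$ is nonempty. It is compact by \eqref{E:TAIL} and
\eqref{E:AIRY}. Choose a vector that maximizes the integral of the Airy function of
$\hat\MU-\MU$ against $e^{-|x|^2}$, and call $b$ \emph{active} if $t_b>0$.

Suppose that the active bars do not form a pointed truss. Then there are a convex
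polygon $Q$, with consecutive vertices $y_1,\ldots,y_k\in V$, and an interior point
$z$ of $Q$ of one of the following two kinds.
\begin{itemize}
\item We have $k=4$, and the diagonals of $Q$ are active bars crossing at $z$.
\item We have $z\in V$, and all $[z,y_i]$ are active. Here $Q$ is the convex hull of
the neighbors of a point $z$ at which the half-plane condition fails.
\end{itemize}
Let $\psi$ be the continuous function that vanishes outside $Q$, equals $1$ at $z$,
and is affine on each triangle $zy_iy_{i+1}$. Then
$$
  \COF D^2\psi=\sum_i\alpha_i\MU_{[y_i,y_{i+1}]}-\sum_i\beta_i\MU_{[z,y_i]},
$$
where the coefficients are given by the jumps of the normal derivative of $\psi$.
In particular, $\alpha_i>0$. In the first case, the vanishing of the divergence at
$z$ gives $\beta_1=\beta_3$ and $\beta_2=\beta_4$. In both cases, therefore, the
second sum is a combination of active bars, while the sides of $Q$ are unions of
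members of $\mathcal B$. For small $\EPS>0$ the truss $\hat\MU+\EPS\COF D^2\psi$ is
thus a competitor. Its Airy function is larger by $\EPS\psi$, a contradiction.
\end{proof}

Let $\Gamma_K$ consist of the planar cables with $\kappa_\gamma(\R^2)\LS K$, together
with the constant curves. For the latter we set $\MU_\gamma=0$ and
$\kappa_\gamma=0$. The next result contains the key estimate.

\begin{proposition}\label{P:STRANDS}
Let $\MU$ be a pointed truss with rational tensions, let $\F:=\DIV\MU$, and let
$L>2$. There is a finite positive measure $\pi$ on a finite noncrossing set of
cables in $\Gamma_{L+2}$ such that
$$
  \MU=\int\MU_\gamma\,\pi(d\gamma),
  \qquad
  \int\kappa_\gamma\,\pi(d\gamma)\LS\sqrt2\,(1+2/L)\,|\F|.
$$
\end{proposition}

\begin{proof}
By scaling, we may assume that all tensions are even integers.
\medskip

{\bf Step~1.} We split the truss into closed walks. Draw a disc of small radius $r$
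around each vertex. Replace the part of each bar $b$ outside the discs by $t_b$
disjoint parallel strands, within distance $r^2$ of $b$, that end on the two
circles. At a vertex $z$, number the strands $1,\ldots,2m$ in their order along the
circle, beginning from the middle of the unoccupied half. Let $v_k$ be the unit
vector pointing from $z$ along the bar of the $k$th strand. Measured from the
boundary of the half-plane, the angles of the $v_k$ satisfy
$$
  0\LS\theta_1\LS\ldots\LS\theta_{2m}\LS\pi.
$$
For $k\LS m$, join the ends of the strands $k$ and $k':=2m+1-k$ by a chord of the
disc. These chords are nested, hence disjoint. Strands and chords together form
finitely many disjoint simple closed polygons. As $r\to0$, suitable
parametrizations of these polygons converge uniformly to closed walks on the truss.
Together, the walks traverse each bar $b$ exactly $t_b$ times.
\medskip

{\bf Step~2.} When a walk passes through $z$ by way of the pair $(k,k')$, its unit
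tangent jumps by $w_k:=v_k+v_{k'}$. This vector is a nonnegative multiple of the
unit vector with angle $(\theta_k+\theta_{k'})/2$. As
$\theta_k\LS\theta_m\LS\theta_{k'}$, all these angles lie in the interval
$[\theta_m/2,\theta_m/2+\pi/2]$. If $\nu$ is the unit vector belonging to the
midpoint of this interval, then $|w_k|\LS\sqrt2\,w_k\cdot\nu$. On the other hand,
$\sum_{k\LS m}w_k=\F(\{z\})$ by \eqref{E:DIVCABLE}. Therefore
\begin{equation}\label{E:VERTEX}
  \sum_{k=1}^m|w_k|\LS\sqrt2\,|\F(\{z\})|.
\end{equation}

{\bf Step~3.} We cut the walks into cables. Consider a closed walk with $n$ edges,
and extend it periodically to a sequence of vertices $(x_j)_{j\in\Z}$. Let
$a_j\in[0,2]$ be the length of the jump of the tangent at $x_j$. Choose numbers
$s_j$ with $s_j-s_{j-1}=a_j$. Then $s_{j+n}=s_j+A$, where $A>0$ because the walk is
closed. For $s\in\R$, let $j(s)$ be the index with $s_{j(s)-1}<s\LS s_{j(s)}$. Since
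$L>2$, we have $j(s+L)>j(s)$. Let $\gamma_s$ be the cable that follows the walk from
index $j(s)$ to index $j(s+L)$. Its interior jumps add up to less than $L$, so
$\gamma_s\in\Gamma_{L+2}$. Moreover, $\gamma_{s+A}=\gamma_s$, and only finitely many
different cables occur.

The edge from index $j$ to $j+1$ is used by $\gamma_s$ exactly when
$s\LS s_j<s+L$, that is, for a set of $s\in\R$ of measure $L$. The index $j$ is
interior to $\gamma_s$ for a set of measure at most $L$. It is the first index for
a set of measure $a_j$, and the last index for a set of measure $a_j$. By
periodicity,
$$
  \frac1L\int_0^A\MU_{\gamma_s}\,ds=\sum_{j=1}^n\MU_{[x_j,x_{j+1}]},
  \qquad
  \frac1L\int_0^A\kappa_{\gamma_s}\,ds\LS\Big(1+\frac2L\Big)\sum_{j=1}^na_j\delta_{x_j}.
$$
Summing over all walks and using \eqref{E:VERTEX}, we obtain $\pi$ and the estimate.

It remains to check that the cables are noncrossing. The polygons of Step~1 have
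disjoint and arbitrarily thin collars, each homeomorphic to $S^1\times[0,1]$. Assign
disjoint subintervals of $[0,1]$ to the finitely many cables. Approximate each cable
by a curve in the collar of its polygon whose first coordinate follows the cable,
and whose second coordinate increases strictly within the assigned subinterval.
These curves are injective and pairwise disjoint.
\end{proof}

\begin{lemma}\label{L:CLOSED}
The set $\Gamma_K$ is closed in $\CC([0,1];\R^2)$. For $v\in\CC_c(\R^2;\SYM^2)$, the
function $\gamma\mapsto\int\langle v,d\MU_\gamma\rangle$ is bounded and continuous on
$\Gamma_K$. For $0\LS\zeta\in\CC_b(\R^2)$, the function
$\gamma\mapsto\int\zeta\,d\kappa_\gamma$ is lower semicontinuous on $\Gamma_K$.
\end{lemma}

\begin{proof}
We test \eqref{E:DIVCABLE} with $x-\gamma(0)$ and with $x/\sqrt{1+|x|^2}$ to get
$$
  \ell(\gamma)\LS K\max_s|\gamma(s)-\gamma(0)|,
  \qquad
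  \int(1+|x|^2)^{-3/2}\,d\TR\MU_\gamma\LS K.
$$
The second inequality gives the boundedness. Let $\gamma_n\in\Gamma_K$ converge
uniformly to $\gamma$. If $\gamma$ is constant, then $\ell(\gamma_n)\to0$ and all
claims follow. Otherwise, every subsequence has a further subsequence along which
$\ell(\gamma_n)\to\ell\in(0,\infty)$ and, by Helly's theorem,
$\tau_{\gamma_n}\to\tau$ in $\LL^1(\R)$. Then $|\tau|=1$ and $\dot\gamma=\ell\tau$
a.e.\ on $[0,1]$, and $D\tau_{\gamma_n}\to D\tau$ weakly as measures. The claims now
follow from the strong convergence of the tangents and the lower semicontinuity of
weighted total variation.
\end{proof}


\subsection{Proof of Theorem~\ref{T:CABLE}}

Let $\MU_*$ be given by Proposition~\ref{P:GREATEST}. Fix $L>2$ with
$\sqrt2(1+2/L)\LS c$.
\medskip

{\bf Step~1.} We approximate $\MU_*$ by pointed trusses. Let $\MU_n\to\MU_*$ be as in
Lemma~\ref{L:APPROX}, and choose pointed trusses $\hat\MU_n$ with
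$\MU_n\preceq\hat\MU_n$ by Lemma~\ref{L:POINTED}. By \eqref{E:TAIL}, the sequence
$(\hat\MU_n)$ is bounded and tight. A subsequence converges narrowly to some
$\hat\MU\in\Sigma(\F)$. The last statement of Lemma~\ref{L:AIRY} gives
$\MU_*\preceq\hat\MU$, and so $\hat\MU=\MU_*$. We now perturb the tensions of
$\hat\MU_n$ slightly to make them rational. This produces pointed trusses, again
called $\hat\MU_n$, whose divergences $\F_n$ satisfy
$$
  \hat\MU_n\to\MU_*\quad\text{and}\quad|\F_n|\to|\F|\quad\text{narrowly.}
$$

{\bf Step~2.} Let $\pi_n$ be the measure on $\Gamma_{L+2}$ that
Proposition~\ref{P:STRANDS} assigns to $\hat\MU_n$. Every cable satisfies
$\kappa_\gamma\GS\delta_{\gamma(0)}$. Hence the distribution of $\gamma(0)$ under
$\pi_n$ is dominated by $c|\F_n|$, a bounded and tight sequence. In addition,
$\int\ell\,d\pi_n=\TR\hat\MU_n(\R^2)$ is bounded. The sets
$\{\gamma\in\Gamma_{L+2}\colon|\gamma(0)|+\ell(\gamma)\LS R\}$ are compact by the
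Arzel\`a--Ascoli theorem. By Prokhorov's theorem, a subsequence of $(\pi_n)$
converges narrowly to a finite measure $\pi$ on $\Gamma_{L+2}$. For $v$ and $\zeta$
as in Lemma~\ref{L:CLOSED}, we obtain
\begin{gather*}
  \int\!\!\int\langle v,d\MU_\gamma\rangle\,\pi(d\gamma)
    =\lim_n\int\langle v,d\hat\MU_n\rangle=\int\langle v,d\MU_*\rangle,\\
  \int\!\!\int\zeta\,d\kappa_\gamma\,\pi(d\gamma)
    \LS\liminf_nc\int\zeta\,d|\F_n|=c\int\zeta\,d|\F|.
\end{gather*}
Discarding the constant curves, we arrive at \eqref{E:MAIN}.

Let $\mathcal A$ be the set of cables in the support of $\pi$. Given finitely many
distinct members of $\mathcal A$, choose small disjoint open balls around them. For
large $n$, each ball has positive $\pi_n$-measure. Since $\pi_n$ is carried by a
noncrossing set, the balls contain injective curves with pairwise disjoint images.
Thus $\mathcal A$ is noncrossing, which proves (a).
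\medskip

{\bf Step~3.} Suppose that $\gamma(s)=\gamma'(s')$, where
$\gamma,\gamma'\in\mathcal A$, and where $s,s'\in(0,1)$ are continuity points of the
respective tangents. We claim that $\tau_\gamma(s)=\pm\tau_{\gamma'}(s')$. If not,
the map $(a,b)\mapsto\gamma(a)-\gamma'(b)$ has an invertible derivative at $(s,s')$.
It then has degree $\pm1$ with respect to $0$ on a small square around $(s,s')$. If
$\gamma=\gamma'$, then $s\neq s'$, and we take the square disjoint from the diagonal.
The degree is stable under uniform perturbations. Hence all curves close to $\gamma$
and $\gamma'$ intersect, or, when $\gamma=\gamma'$, all curves close to $\gamma$ fail
to be injective. This contradicts Step~2.

The pairs $(\gamma(s),\tau_\gamma(s)\otimes\tau_\gamma(s))$, with $\gamma$ and $s$ as
above, therefore form a graph over a subset of $\R^2$. By Lusin's theorem, the image
of $\ell(\gamma)\,ds\,\pi(d\gamma)$ is concentrated on a $\sigma$-compact part of this
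graph, which is the graph of a Borel map $P$ with values in the rank-one
projections. By \eqref{E:MAIN} we have $\MU_*=P\TR\MU_*$, which proves (b).
\medskip

{\bf Step~4.} We show that $\sqrt2$ cannot be lowered. For small $\alpha>0$, let
$a:=(1,0)$ and $b:=(-\cos\alpha,\sin\alpha)$, and let $\F$ be the divergence of
$(1+\alpha)\MU_{[0,a]}+\MU_{[0,b]}$. Then
$$
  |\F|(\{0\})=|(1+\alpha)a+b|=\sqrt2\,\alpha+O(\alpha^2).
$$
Suppose that some element of $\Sigma(\F)$ has a representation \eqref{E:MAIN}. For
$\pi$-a.e.\ $\gamma$, the measure $\kappa_\gamma$ is concentrated on $\{0,a,b\}$, so
$\gamma$ is a finite walk along the sides of the triangle with these vertices. The
balance of forces at $a$ and at $b$ shows that the traversals of $[0,a]$, $[0,b]$,
and $[a,b]$ have total $\pi$-weight $1+\alpha$, $1$, and $0$, respectively.

At the origin, a cable either has an endpoint, or turns back, or passes from one
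side to the other. In the first two cases, $\kappa_\gamma(\{0\})$ receives one unit
for each adjacent traversal. A passage uses one traversal of each side and
contributes $|a+b|=2\sin(\alpha/2)$. If $p\LS1$ is the total weight of the passages,
then
$$
  \int\kappa_\gamma(\{0\})\,\pi(d\gamma)
  =2+\alpha-2p+2p\sin(\alpha/2)\GS\alpha+2\sin(\alpha/2).
$$
For $c<\sqrt2$ and $\alpha$ small, this exceeds $c|\F|(\{0\})$. \qed

\begin{remark}\label{R:CORNERS}
Neither bars nor $\CC^1$-curves would suffice in Theorem~\ref{T:CABLE}. Let $\gamma$
trace the graph of a convex Lipschitz function on $[0,1]$ whose derivative jumps on
a dense set, and let $Q$ be the convex hull of this arc. Every stress of a compactly
supported load is supported in the convex hull of the support of the load; see
\cite[Theorem~2.1]{BMMS}. For $\MU\in\Sigma(\DIV\MU_\gamma)$, the Airy function
$\phi$ of $\MU-\MU_\gamma$ therefore vanishes outside the interior of $Q$. It is
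locally convex off the arc, so $\phi\LS0$. The complement of the arc is connected,
and the strong maximum principle gives $\phi=0$. Thus $\MU_\gamma$ is the only
stress, and its support contains no $\CC^1$-arc.
\end{remark}

\begin{remark}\label{R:PLANE}
For $d\GS3$ there need not be a stress of rank one. Let
$\Phi(y):=y+\frac12y_1^2e_3$, and put
$\Phi_*\NU:=\Phi\#(D\Phi\,\NU\,D\Phi^{\mathrm T})$ for compactly supported $\NU$.
Take $\NU:=\chi\,(e_1\otimes e_1+e_2\otimes e_2)\LEB^d$. Any stress with the same
divergence as $\Phi_*\NU$ has the form $\Phi_*(\NU+\sigma)$, with $\sigma$ compactly
supported and $\NU+\sigma\GS0$. Writing the test field $u$ in terms of
$v:=D\Phi^{\mathrm T}(u\circ\Phi)$, we get
$\int\langle Dv,d\sigma\rangle=\int v_3\,d\sigma_{11}$ for all smooth $v$. The choice
$$
  v=\big(y_1y_3-y_1^3/6,\;0,\;y_3-y_1^2/2,\;y_4,\ldots,y_d\big)
$$
gives $\sum_{k\GS3}\sigma_{kk}(\R^d)=0$. By positivity, only the upper left
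$(2\times2)$-block of $\sigma$ can be nonzero. The equation
$\DIV\sigma=-\sigma_{11}e_3$ and the compactness of the support now give in turn
$\sigma_{11}=0$, $\sigma_{12}=0$, and $\sigma_{22}=0$. So the stress $\Phi_*\NU$, which
has rank two, is the only one.
\end{remark}


\subsection{Proof of Theorem~\ref{T:SING}}

We begin with $d=2$ and write $x=(t,y)$. The idea is to squeeze a family of
parallel lines, by small and rapidly oscillating forces, until its cross section
becomes singular. Below, $C$ denotes constants independent of $k$.
\medskip

{\bf Step~1.} Let $n_k:=3^{k^2}$ and $Y_0(m):=m$. For $k\GS1$ define
$$
  Y_k(m):=\int_0^m\prod_{j=1}^k\Big(1+\frac12\cos(n_js)\Big)\,ds,
  \qquad W_k:=Y_k-Y_{k-1}.
$$
The function $W_k'$ is a cosine polynomial with frequencies in $[n_k/2,3n_k/2]$,
whose coefficients are nonnegative and add up to at most $(3/2)^k$. Hence
\begin{equation}\label{E:RIESZ}
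  Y_k'\GS2^{-k},\qquad
  |W_k|\LS C^k/n_k,\qquad|W_k'|\LS C^k,\qquad|W_k''|\LS C^kn_k.
\end{equation}
The $Y_k$ converge uniformly to a nondecreasing function $Y_\infty$. We use
Zygmund's theorem on Riesz products \cite[Chapter~V, \S7]{Zy}: if $n_{j+1}\GS3n_j$,
$|a_j|\LS1$, and $\sum a_j^2=\infty$, then the limit of the primitives of
$\prod_{j\LS k}(1+a_j\cos n_js)$ has derivative zero almost everywhere. Thus
$Y_\infty$ maps a set of full measure to a null set.

Let $\beta$ be smooth and nonincreasing, with $\beta=1$ on $(-\infty,1]$ and $\beta=0$
on $[2,\infty)$. Put
$$
  Y(t,m):=m+\sum_{k\GS1}\beta\big(2^k(|t|-1)\big)W_k(m),
  \qquad\Psi(t,m):=(t,Y(t,m)).
$$
We have $Y=m$ for $|t|\GS2$, and $Y=Y_\infty$ for $|t|\LS1$. In the $k$th layer
$2^{-k}\LS|t|-1\LS2^{1-k}$, the function $Y(t,\cdot)$ is a convex combination of
$Y_{k-1}$ and $Y_k$. Hence $\partial_mY\GS2^{-k}$ there, and $\Psi$ is a smooth
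diffeomorphism of $\{|t|>1\}$ onto itself. By \eqref{E:RIESZ}, the derivatives
$\partial_tY$ and $\partial_t^2Y$ exist and are continuous on all of $\R^2$.
\medskip

{\bf Step~2.} Choose $0\LS\omega\in\D(\R)$ with $\omega=1$ on $[-2,2]$. With
$T(t,m):=\omega(t)\omega(m)$ and $\xi:=\partial_t\Psi=(1,\partial_tY)$, define
$$
  \MU:=\Psi\#(T\,\xi\otimes\xi\,dt\,dm).
$$
In the strip $\{|t|\LS1\}$ this measure is nonzero and singular, by Step~1. An
integration by parts in $t$ gives $\DIV\MU=\Psi\#(\partial_t(T\xi)\,dt\,dm)$, which
vanishes in the strip. Therefore $\DIV\MU=\BG\LEB^2$, where
$$
  \BG=\omega'(t)\omega(y)e_1+\sum_{k\GS1}g_ke_2,
  \qquad
  g_k\circ\Psi=4^k\beta''\big(2^k(|t|-1)\big)\frac{\omega(m)W_k(m)}{\partial_mY}.
$$
Each $g_k$ is smooth and supported in the $k$th layer. There \eqref{E:RIESZ} gives
$|\partial_m^2Y|\LS C^kn_k$, while $\partial_t\partial_mY$ and $(D\Psi)^{-1}$ are
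bounded by $C^k$. It follows that $|g_k|\LS C^k/n_k$ and $|\nabla g_k|\LS C^k$. The
$\alpha$-H\"older norm of $g_k$ is thus at most $C^kn_k^{\alpha-1}$, which is summable
for every $\alpha<1$. The support of $\BG$ is compact.
\medskip

{\bf Step~3.} Let $\MU'\in\Sigma(\BG\LEB^2)$, and let $\phi$ be the Airy function of
$\MU'-\MU$. It has compact support, by \eqref{E:TAIL}. For every fixed vector $v$ we
have $\partial_v^2\phi\GS-v^\perp\cdot\MU v^\perp$ as distributions.

Regard $\xi$ as a function of $x=\Psi(t,m)$, equal to $e_1$ in the strip. Outside
the strip, $\MU$ has a smooth density proportional to $\xi\otimes\xi$. The entry
$\MU_{22}$ vanishes in the strip, and in the $k$th layer it has the density
$T(\partial_tY)^2/\partial_mY\LS C^k/n_k^2$. So $\MU_{22}$ has a continuous density on
all of $\R^2$. For any point $x_0$ and $v:=\xi(x_0)$, the measure
$v^\perp\cdot\MU v^\perp$ therefore has a continuous density near $x_0$ that vanishes
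at $x_0$. This implies, for $\zeta$ of class $\CC^2$ near $x_0$, that
\begin{equation}\label{E:MAX}
  \text{$\phi+\zeta$ has no local maximum at $x_0$ if $\xi\cdot D^2\zeta\,\xi>0$ at $x_0$.}
\end{equation}
Indeed, $\partial_v^2(\phi+\zeta)$ is then bounded below by a positive constant near
$x_0$, so $\phi+\zeta$ is strictly convex in the direction $v$. Applying \eqref{E:MAX}
with $\zeta=\EPS|x|^2$ on a large disc, and letting $\EPS\to0$, we find $\phi\LS0$.

We next use a Hopf barrier, as in Bony's maximum principle \cite{Bo}. Suppose that
$\phi(\Psi(t_1,m_1))<0$ for some $t_1>1$. Choose $R>0$ such that $\phi=0$ for
$t\GS t_1+R/2$. Let
$$
  r:=t-t_1+K(m-m_1)^2,
  \qquad Q:=\Psi(\{t\GS t_1,\ r\LS R\}),
$$
with $K$ so large that $\phi<0$ on $Q\cap\{t=t_1\}$. As a function of $x$, the
quantity $r$ is smooth near the compact set $Q$, and $\xi\cdot\nabla r=1$. For large
$\lambda$, the function $\zeta:=e^{-\lambda r}-e^{-\lambda R}$ therefore satisfies
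$$
  \xi\cdot D^2\zeta\,\xi=e^{-\lambda r}(\lambda^2-\lambda\,\xi\cdot D^2r\,\xi)>0
  \quad\text{on $Q$.}
$$
For small $\EPS>0$, we have $\phi+\EPS\zeta\LS0$ on $\partial Q$, while
$\phi+\EPS\zeta>0$ at $\Psi(t_1+R/2,m_1)$. This contradicts \eqref{E:MAX}. The same
argument applies for $t_1<-1$, and so $\phi=0$ for $|t|\GS1$.

Finally, we use $\partial_t^2\phi\GS-\MU_{22}$. For each $y$, it shows that
$\phi(t,y)+Ct^2$ is convex in $t\in\R$. The left derivative of $\phi(\cdot,y)$ at
$t=1$ is thus at most the right derivative, which is zero. It also shows that
$\phi(\cdot,y)$ is convex on $[-1,1]$. Hence $\phi\GS0$ in the strip. We conclude that
$\phi=0$ and $\MU'=\MU$.
\medskip

{\bf Step~4.} For $d\GS3$, write $x=(x',x'')\in\R^2\times\R^{d-2}$, and choose a
nonzero function $0\LS\psi\in\D(\R^{d-2})$. The load $(\psi(x'')\BG(x'),0)\LEB^d$ is
the divergence of the product of $\MU$ and $\psi\LEB^{d-2}$, placed in the upper left
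$(2\times2)$-block. This stress is not absolutely continuous.

Let $\MU'$ be any stress for the same load. Lemma~\ref{L:TEST} with $u=x_ke_k$ gives
$\MU'_{kk}=0$ for $k\GS3$, so all entries outside that block vanish. For
$0\LS\zeta\in\D(\R^{d-2})$, the projection of $\zeta(x'')\MU'$ to $\R^2$ then belongs to
$\Sigma(a\BG\LEB^2)$, where $a:=\int\zeta\psi\,dx''$. It equals $a\MU$, by Step~3 if
$a>0$ and by \eqref{E:TAIL} if $a=0$. These projections determine $\MU'$. \qed


\end{document}
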